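\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\nq}[1]{\|#1\|_{Q}}
\newcommand{\bPhi}{\bsy{\Phi}}
\newcommand{\bphi}{\bsy{\phi}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}[thm]

\title{Simultaneous Orthogonal Matching Pursuit With Noise Stabilization:\\
A Short Proof of a Corrected Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the lower bound of Determe, Louveaux, Jacques and Horlin on the
probability that simultaneous orthogonal matching pursuit with noise stabilization
(SOMP-NS) recovers a joint support under Gaussian noise. Their main theorem cannot be
proved as stated, because it is false. We give instances on which the announced
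probability of success tends to one while the true probability tends to zero.

A corrected theorem is derived from two elementary lemmas, without invoking any
external concentration result. It replaces a restricted isometry factor with the
reciprocal of a norm of the inverse Gram matrix, and its prefactor is linear in the
number of iterations rather than combinatorial. The same argument proves the
coherence-based theorem of these authors in full. It also proves their main theorem,
unchanged, for at most two measurement vectors and for both signal models of their
simulations.
\end{abstract}

\section{Introduction}

In a multiple measurement vector (MMV) problem, several sparse signals are observed
through one matrix, and the union of their supports is sought. Simultaneous orthogonal
matching pursuit (SOMP) \cite{tgs} builds this set greedily, one atom per iteration.
Determe \textit{et al.} \cite{source} introduced a weighted version, SOMP-NS, for
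measurement vectors with unequal noise levels. Their main result
\cite[Theorem~6]{source} bounds the probability of an incorrect decision during the
first $s+1$ iterations.

\subsection{Motivation \& Objective}

The proof in \cite{source} chains an exact recovery criterion, an eigenvalue estimate
for projected Gram matrices, an optimization over signs, Gaussian concentration for
Lipschitz functions, a stochastic comparison, and a union bound over all the supports
that the algorithm might visit. Our objective is a shorter route. The optimization
over signs turns out to be invalid, and the theorem itself fails. We therefore also
have to establish what can be proved in its place.

\subsection{Detailed contribution}

The first contribution is Theorem~\ref{thm:main}, a corrected guarantee whose proof
uses only the triangle inequality, Markov's inequality and a union bound. The idea is
to test the residual against the dual basis of the correct atoms. The inner product of
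a dual vector with the residual stays constant until the corresponding atom is picked,
so $s+1$ fixed test vectors cover every trajectory of the algorithm. For the corrected
threshold, this gives the linear prefactor conjectured in \cite[Section~6.6]{source}.

The second contribution is to recover, with their original constants, the
coherence-based result \cite[Theorem~7]{source} and several cases of
\cite[Theorem~6]{source}. These include every instance for which the faulty
intermediate estimate of \cite{source} happens to be true.

The last contribution is a counterexample to the general form of
\cite[Theorem~6]{source}. It shows that no change of the numerical constant repairs
that statement, and that our threshold cannot be improved by more than a constant
factor in general.

\subsection{Related work}

The exact recovery criterion is due to Tropp \cite{tropp}. Splitting the data along
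the span of the correct atoms and its orthogonal complement goes back to
\cite{tropp,tgs}. For one measurement vector, Zhang \cite{zhang} used the least
squares solution on the true support to treat random noise without enumerating
intermediate supports. Lemma~\ref{lem:det} and our use of dual vectors adapt these
ideas.

The closest works are two later papers by the authors of \cite{source}. In
\cite{corr}, following Gribonval \textit{et al.} \cite{grsv}, they bound the noiseless
correlation through the norm of an inverse Gram matrix. The restricted isometry
estimate in Corollary~\ref{cor:explicit}(b) is theirs. In \cite{robust}, they analyze
noisy SOMP with this valid estimate instead of the one in \cite{source}. That analysis
compares the best noiseless atom with the incorrect ones, as we do in
Theorem~\ref{thm:main}(ii), but it still relies on Lipschitz concentration and
enumerates all the projectors. We are not aware of an earlier counterexample to
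\cite[Theorem~6]{source}.

\subsection{Outline}

Section~\ref{sec:model} describes the model and the algorithm, and
Section~\ref{sec:background} recalls the statement under study.
Section~\ref{sec:general} contains the deterministic lemma.
Section~\ref{sec:gauss} proves the corrected theorem and its corollaries. The
counterexample is in Section~\ref{sec:counter}.

\subsection{Conventions}

We write $[n]=\{1,\dots,n\}$. The columns of a matrix $\bsy{X}$ are $\bsy{x}_k$ and its
rows are $\bsy{X}^i$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a
column, and the superscript $+$ denotes the pseudoinverse. The matrix $\bPhi_T$ keeps
the columns of $\bPhi$ indexed by $T$, and $\bsy{P}_T$ is the orthogonal projector
onto their span, with $\bsy{P}_\emptyset=\bsy{0}$.

\section{Signal model}\label{sec:model}

The observations are
\begin{equation*}
\bsy{Y}=\bPhi\bsy{X}+\bsy{E}\in\mathbb{R}^{m\times K}.
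\end{equation*}
The columns $\bphi_1,\dots,\bphi_n$ of $\bPhi$, called atoms, have unit $\ell_2$ norm.
The matrix $\bsy{X}\in\mathbb{R}^{n\times K}$ is deterministic, and $S$ indexes its
nonzero rows. The noise vectors $\bsy{e}_k\sim\mathcal{N}(0,\sigma_k^2\bsy{I})$ are
independent. Atoms indexed by $S$ are called correct and the others incorrect.
Throughout, $0\le s<|S|<n$.

Given weights $q_1,\dots,q_K\ge0$, we equip row vectors with the seminorm
\begin{equation*}
\nq{\bsy{u}}:=\sum_{k=1}^K q_k|u_k|.
\end{equation*}
SOMP-NS starts from $S_0=\emptyset$. At iteration $t$, it forms the residual
$\bsy{R}=(\bsy{I}-\bsy{P}_{S_t})\bsy{Y}$ and obtains $S_{t+1}$ by adding to $S_t$ an
index $j$ that maximizes the metric $\nq{\bphi_j\T\bsy{R}}$.

Let $p_s$ be the probability that an incorrect atom attains the maximum at one of the
iterations $0,\dots,s$. Ties with incorrect atoms thus count as failures. Outside this
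event the maximum is always positive, whereas atoms already picked have metric zero.
Hence $s+1$ distinct correct atoms are selected.

\section{Technical background for the theoretical analysis}\label{sec:background}

\subsection{Dictionary, signal and noise parameters}

The coherence is $\mu:=\max_{i\ne j}|\langle\bphi_i,\bphi_j\rangle|$. The restricted
isometry constant $\delta=\delta_{|S|}$ is the least number such that the Gram matrix
of any $|S|$ atoms has its spectrum in $[1-\delta,1+\delta]$. When
$\bsy{G}:=\bPhi_S\T\bPhi_S$ is invertible, we set
\begin{equation*}
\eta:=\max_{j\notin S}\|\bPhi_S^+\bphi_j\|_1,\qquad \gamma:=\|\bsy{G}^{-1}\|_1 .
\end{equation*}
The signal enters through its weakest row and its worst noiseless correlation,
\begin{equation*}
M:=\min_{i\in S}\nq{\bsy{X}^i},\qquad
\beta:=\min_{T\subset S,\,|T|\le s}\ \max_{i\in S}\
\nq{\bphi_i\T(\bsy{I}-\bsy{P}_T)\bPhi\bsy{X}} .
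\end{equation*}
The minimum defining $\beta$ ranges over $\mathcal{C}_s:=\sum_{t=0}^s\binom{|S|}{t}$
sets, and $\mathcal{C}_s\ge s+1$. The noise enters through
\begin{equation*}
L:=\Big(\sum_{k=1}^K q_k^2\sigma_k^2\Big)^{1/2},\qquad \kappa:=\frac{1}{2L^2},\qquad
b:=\sqrt{\frac2\pi}\sum_{k=1}^K q_k\sigma_k ,
\end{equation*}
where $L>0$ is assumed so that $\kappa$ is defined.

\subsection{The statement under study}

In this notation, \cite[Theorem~6]{source} asserts that, if $\delta<1$,
\begin{equation}\label{eq:claim}\tag{C}
\varepsilon_0:=\tfrac12(1-\eta)(1-\delta)M>b
\quad\Longrightarrow\quad
p_s<n\,\mathcal{C}_s\exp\big(-\kappa(\varepsilon_0-b)^2\big).
\end{equation}

\section{SOMP-NS: general theoretical results}\label{sec:general}

Only one deterministic fact is needed. For $j\notin S$, let
$\bsy{w}_j:=(\bsy{I}-\bsy{P}_S)\bphi_j$. An incorrect atom $\bphi_j$ can win only if
the noise along $\bsy{w}_j$ is large.

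\begin{lem}[A necessary condition for an incorrect decision]\label{lem:det}
Let $\bsy{G}$ be invertible, $\eta<1$ and $T\subset S$. Suppose that $j\notin S$
maximizes the metric for $\bsy{R}=(\bsy{I}-\bsy{P}_T)\bsy{Y}$. Then every \emph{test
vector for $T$}, that is, every $\bsy{v}=(\bsy{I}-\bsy{P}_T)\bPhi_S\bsy{a}$ with
$\|\bsy{a}\|_1\le1$, satisfies
\begin{equation}\label{eq:bad}
\nq{\bsy{w}_j\T\bsy{E}}\ge(1-\eta)\nq{\bsy{v}\T\bsy{Y}} .
\end{equation}
\end{lem}

\begin{proof}
Let $A=\nq{\bphi_j\T\bsy{R}}$ be the maximal metric. By the triangle inequality,
$\nq{(\bPhi_S\bsy{c})\T\bsy{R}}\le\|\bsy{c}\|_1A$ for every $\bsy{c}$. Taking
$\bsy{c}=\bsy{a}$ gives $\nq{\bsy{v}\T\bsy{Y}}\le A$. Next,
$\bphi_j=\bPhi_S(\bPhi_S^+\bphi_j)+\bsy{w}_j$, and
$\bsy{w}_j\T\bsy{R}=\bsy{w}_j\T\bsy{E}$ because $\bsy{w}_j$ is orthogonal to the
correct atoms. Taking $\bsy{c}=\bPhi_S^+\bphi_j$ therefore gives
$A\le\eta A+\nq{\bsy{w}_j\T\bsy{E}}$. The two inequalities imply \eqref{eq:bad}.
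\end{proof}

A test vector lies in the span of the correct atoms, so it is orthogonal to every
$\bsy{w}_j$. Since the atoms have unit norm, we also have $\|\bsy{v}\|_2\le1$ and
$\|\bsy{w}_j\|_2\le1$.

\section{Theoretical analysis for the Gaussian noise case}\label{sec:gauss}

\subsection{Tail inequality for one pair of vectors}

\begin{lem}[Comparison of two orthogonal directions]\label{lem:tail}
Let $\bsy{v},\bsy{w}$ be fixed orthogonal vectors of $\ell_2$ norm at most $1$. If
$\nq{\bsy{v}\T\bPhi\bsy{X}}\ge\theta>b$, then
\begin{equation*}
\mathbb{P}\big[\nq{\bsy{w}\T\bsy{E}}\ge\nq{\bsy{v}\T\bsy{Y}}\big]
\le\exp\big(-\tfrac{\kappa}{2}(\theta-b)^2\big).
\end{equation*}
\end{lem}

\begin{proof}
Let $c_k\in\{-1,1\}$ be the sign of $\langle\bsy{v},\bPhi\bsy{x}_k\rangle$, chosen
arbitrarily at zero. Then
\begin{equation*}
\nq{\bsy{v}\T\bsy{Y}}\ge\sum_k q_kc_k\langle\bsy{v},\bsy{y}_k\rangle\ge\theta+\xi,
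\qquad \xi:=\sum_k q_kc_k\langle\bsy{v},\bsy{e}_k\rangle .
\end{equation*}
The variable $\xi$ is a centered Gaussian of variance at most $L^2$. As
$\bsy{v}\perp\bsy{w}$, it is independent of $W:=\nq{\bsy{w}\T\bsy{E}}$. The latter has
the law of $\|\bsy{w}\|_2\sum_kq_k\sigma_k|g_k|$, where the $g_k$ are independent
standard Gaussians. For $u\ge0$, completing the square and bounding the density by
$1/\sqrt{2\pi}$ give the standard estimate
\begin{equation*}
\mathbb{E}\,e^{u|g_k|}=2e^{u^2/2}\,\mathbb{P}[g_k\le u]
\le e^{u^2/2}\big(1+u\sqrt{2/\pi}\big)\le e^{u^2/2+u\sqrt{2/\pi}} .
\end{equation*}
For $\lambda>0$ we thus have $\mathbb{E}\,e^{\lambda W}\le e^{\lambda b+\lambda^2L^2/2}$,
and Markov's inequality yields
\begin{equation*}
\mathbb{P}[W-\xi\ge\theta]
\le e^{-\lambda\theta}\,\mathbb{E}\,e^{\lambda W}\,\mathbb{E}\,e^{-\lambda\xi}
\le e^{-\lambda(\theta-b)+\lambda^2L^2}.
\end{equation*}
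Take $\lambda=(\theta-b)/(2L^2)$.
\end{proof}

\subsection{Partial and full recovery of the support}

It remains to choose a small fixed family that contains a test vector for every
possible $T$. Part~(i) below is the corrected theorem. Part~(ii) serves to recover
cases of \eqref{eq:claim} with the original constants. Full recovery corresponds to
$s=|S|-1$.

\begin{thm}[Corrected recovery guarantee for SOMP-NS]\label{thm:main}
Let $\bsy{G}$ be invertible and $\eta<1$.
\begin{enumerate}
\item[(i)] If $\theta:=(1-\eta)M/\gamma>b$, then
$p_s\le(n-|S|)(s+1)\exp\big(-\frac{\kappa}{2}(\theta-b)^2\big)$.
\item[(ii)] If $\theta:=(1-\eta)\beta>b$, then
$p_s\le(n-|S|)\,\mathcal{C}_s\exp\big(-\frac{\kappa}{2}(\theta-b)^2\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $i\in S$, let $\bsy{a}_i$ be the column of $\bsy{G}^{-1}/\gamma$ indexed by
$i$, and let $\bsy{v}_i:=\bPhi_S\bsy{a}_i$. Then $\|\bsy{a}_i\|_1\le1$,
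$\langle\bsy{v}_i,\bphi_i\rangle=1/\gamma$, and $\bsy{v}_i$ is orthogonal to the other
correct atoms. Consequently $\bsy{v}_i$ is a test vector for every
$T\subset S\setminus\{i\}$, and
\begin{equation*}
\nq{\bsy{v}_i\T\bPhi\bsy{X}}=\nq{\bsy{X}^i}/\gamma\ge M/\gamma .
\end{equation*}
Fix a set $U\subset S$ of $s+1$ indices. If the first failure occurs at iteration
$t\le s$, then $S_t\subset S$ and $S_t$ misses some $i\in U$. By Lemma~\ref{lem:det},
inequality \eqref{eq:bad} holds for one of the $(n-|S|)(s+1)$ deterministic pairs
$(\bsy{v}_i,\bsy{w}_j)$ with $i\in U$ and $j\notin S$. Apply Lemma~\ref{lem:tail} to
$(1-\eta)\bsy{v}_i$ and $\bsy{w}_j$, and sum over the pairs.

(ii) For each of the $\mathcal{C}_s$ sets $T$, use instead the test vector
$(\bsy{I}-\bsy{P}_T)\bphi_i$, where $i$ attains the maximum in the definition of
$\beta$. The same union bound applies.
\end{proof}

\subsection{Coherence and restricted isometry bounds}

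Theorem~\ref{thm:main} converts to the format of \cite{source} because
\begin{equation}\label{eq:compare}
\varepsilon>b\ \text{ and }\ \theta\ge\sqrt2\,\varepsilon
\quad\Longrightarrow\quad
\theta-b\ge\sqrt2\,(\varepsilon-b)>0 .
\end{equation}
Part~(a) of the next corollary is \cite[Theorem~7]{source}, with $\mathcal{C}_s$
lowered to $s+1$. Part~(b) repairs \eqref{eq:claim} under its own hypothesis
$\delta<1$.

\begin{corr}[Explicit thresholds]\label{cor:explicit}
Suppose that either
\begin{enumerate}
\item[(a)] $\mu<\frac{1}{2|S|-1}$ and $\varepsilon:=\frac12\big(1-(2|S|-1)\mu\big)M$, or
\item[(b)] $\delta<1$ and
$\varepsilon:=\dfrac{1+\delta}{1+\delta\sqrt{|S|}}\;\varepsilon_0$.
\end{enumerate}
If $\varepsilon>b$, then $p_s<n(s+1)\exp\big(-\kappa(\varepsilon-b)^2\big)$.
\end{corr}

\begin{proof}
By Theorem~\ref{thm:main}(i) and \eqref{eq:compare}, it suffices to show that
$\bsy{G}$ is invertible and $(1-\eta)M/\gamma\ge2\varepsilon$.

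(a) Since $\|\bsy{G}-\bsy{I}\|_1\le(|S|-1)\mu<1$, the Neumann series shows that
$\bsy{G}$ is invertible with $1/\gamma\ge1-(|S|-1)\mu$. From
$\bPhi_S^+=\bsy{G}^{-1}\bPhi_S\T$ we get $\eta\le\gamma|S|\mu$. Hence
$(1-\eta)/\gamma\ge1-(2|S|-1)\mu$.

(b) Here $\varepsilon>0$ forces $\eta<1$. As observed in \cite{corr}, the eigenvalues
of $\bsy{G}^{-1}$ lie within $\delta/(1-\delta^2)$ of $1/(1-\delta^2)$. Each column of
$\bsy{G}^{-1}-\bsy{I}/(1-\delta^2)$ therefore has $\ell_2$ norm at most
$\delta/(1-\delta^2)$. This gives $\gamma\le(1+\delta\sqrt{|S|})/(1-\delta^2)$.
\end{proof}

\subsection{Cases in which the original statement holds}

The proof in \cite{source} rests on the estimate $\beta\ge(1-\delta)M$, drawn from
Corollary~3.1 of that paper. A weaker estimate is enough.

\begin{corr}[Validity of the original bound]\label{cor:original}
Let $\delta<1$. Statement \eqref{eq:claim} is true whenever
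$\beta\ge(1-\delta)M/\sqrt2$. It is also true under each of the following conditions:
\begin{enumerate}
\item[(a)] $(1-\delta)\gamma\le\sqrt2$;
\item[(b)] $K\le2$;
\item[(c)] the magnitudes factor, $|X_{i,k}|=\alpha_i\rho_k$ for $i\in S$ with
$\alpha_i>0$ and $\rho_k\ge0$, the signs being arbitrary;
\item[(d)] the signs factor, $X_{i,k}=c_id_k|X_{i,k}|$ with $c_i,d_k\in\{-1,1\}$, the
magnitudes being arbitrary.
\end{enumerate}
\end{corr}

\begin{proof}
By \eqref{eq:compare}, the first assertion follows from Theorem~\ref{thm:main}(ii),
and case (a) from Theorem~\ref{thm:main}(i).

For the other cases, fix $T\subset S$ with $|T|\le s$. Put $J=S\setminus T$,
$\bsy{z}_k=(\bsy{I}-\bsy{P}_T)\bPhi\bsy{x}_k$ and
$B=\max_{i\in S}\sum_kq_k|\langle\bphi_i,\bsy{z}_k\rangle|$. It suffices to show that
$B\ge(1-\delta)M/\sqrt2$. If $\bsy{x}$ is supported on $S$, then
$\bsy{z}=(\bsy{I}-\bsy{P}_T)\bPhi\bsy{x}$ is a combination of correct atoms whose
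coefficients on $J$ are those of $\bsy{x}$. Hence
\begin{equation}\label{eq:energy}
(1-\delta)\|\bsy{x}_J\|_2^2\le\|\bsy{z}\|_2^2
=\sum_{i\in J}x_i\langle\bphi_i,\bsy{z}\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, we recover an estimate of Cai and Wang \cite{cai}:
\begin{equation}\label{eq:cw}
(1-\delta)\|\bsy{x}_J\|_2\le\|\bPhi_J\T\bsy{z}\|_2 .
\end{equation}

(b) Apply \eqref{eq:cw} to each $q_k\bsy{x}_k$, square and sum (compare
\cite[Theorem~2]{corr}):
\begin{equation*}
(1-\delta)^2|J|\frac{M^2}{K}
\le(1-\delta)^2\sum_{i\in J}\sum_kq_k^2X_{i,k}^2
\le\sum_{i\in J}\sum_kq_k^2\langle\bphi_i,\bsy{z}_k\rangle^2\le|J|B^2 .
\end{equation*}

(c) Applied to $\bsy{x}_k$, inequality \eqref{eq:energy} gives
$(1-\delta)\rho_k\sum_{i\in J}\alpha_i^2
\le\sum_{i\in J}\alpha_i|\langle\bphi_i,\bsy{z}_k\rangle|$.
Multiply by $q_k$ and sum over $k$. As $\alpha_i\sum_kq_k\rho_k\ge M$, we obtain
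$(1-\delta)M\sum_{i\in J}\alpha_i\le B\sum_{i\in J}\alpha_i$.

(d) As in \cite[Theorem~3]{source}, take $\bsy{x}=\sum_kq_kd_k\bsy{x}_k$. For $i\in J$
we have $|x_i|\ge M$ and $|\langle\bphi_i,\bsy{z}\rangle|\le B$, so \eqref{eq:cw}
gives $(1-\delta)M\le B$.
\end{proof}

Both signal models of \cite[Section~7.1]{source} have nonzero entries of constant
magnitude. They are covered by (c) for every $K$.

\section{A counterexample to the original statement}\label{sec:counter}

The proof of \cite[Corollary~3.1]{source} uses the identity
\begin{equation*}
\max_{\bsy{c}\in\{-1,1\}^K}\ \min_{i\in S}\sum_kq_kc_kX_{i,k}=M .
\end{equation*}
This fails because a single sign vector need not suit all the rows. With unit weights
and rows $(1,1)$ and $(1,-1)$, the left side is $0$ while $M=2$. The next result shows
that no other argument can fill the gap.

\begin{thm}[Failure of the original bound]\label{thm:counter}
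Let $d$ be a power of two. There is a sequence of instances with $m<n$, unit weights,
$K=|S|=2d$ and
\begin{equation*}
\delta=\tfrac12,\qquad \eta=0,\qquad M=\gamma,\qquad
\varepsilon_0=\frac{2+\sqrt d}{6},
\end{equation*}
along which:
\begin{enumerate}
\item[(i)] the first atom picked is incorrect with probability tending to $1$,
however ties are broken;
\item[(ii)] $b\to0$, and $n\,\mathcal{C}_s\exp(-\kappa(\varepsilon-b)^2)\to0$ for
every $s<|S|$ and every fixed $\varepsilon>2$.
\end{enumerate}
For $d=256$ we have $\varepsilon_0=3$, so \eqref{eq:claim} is false for every $s<|S|$.
\end{thm}

\begin{proof}
For $r$ a power of two, let $\bsy{H}_r$ be an $r\times r$ orthogonal matrix with
entries $\pm r^{-1/2}$, for instance a normalized Sylvester--Hadamard matrix. Let
$N\ge4K^2$ tend to infinity through powers of two, and define
\begin{equation*}
\bsy{C}=\begin{pmatrix}\bsy{0}&\bsy{H}_d\\ \bsy{H}_d\T&\bsy{0}\end{pmatrix},\qquad
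\bsy{G}=\bsy{I}+\tfrac12\bsy{C},\qquad
\bPhi=\begin{pmatrix}\bsy{G}^{1/2}&\bsy{0}&\bsy{0}\\
\bsy{0}&\bsy{I}_N&\bsy{H}_N\end{pmatrix}.
\end{equation*}
Thus $m=K+N$ and $n=K+2N$. Let the first $K$ rows of $\bsy{X}$ form $\bsy{G}^{-1}$ and
let the others vanish, so that $S=[K]$. Finally, let $\sigma_k^2=2/(K\log N)$ for all
$k$.

\emph{Parameters.} The matrix $\bsy{C}$ is symmetric, has zero diagonal and satisfies
$\bsy{C}^2=\bsy{I}$. Hence the atoms have unit norm, the eigenvalues of $\bsy{G}$ are
$\frac12$ and $\frac32$, and $\bsy{G}^{-1}=\frac43(\bsy{I}-\frac12\bsy{C})$. It follows
that $M=\gamma=\frac43(1+\frac12\sqrt d)$. The incorrect atoms are orthogonal to the
correct ones, so $\eta=0$.

The Gram matrix of any $K$ atoms is block diagonal. One block is a principal submatrix
of $\bsy{G}$. The other has unit diagonal, and its off-diagonal absolute row sums are
at most $K/\sqrt N\le\frac12$. Both spectra lie in $[\frac12,\frac32]$, and $\bsy{G}$
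attains the endpoints. Therefore $\delta=\frac12$ and
$\varepsilon_0=M/4=(2+\sqrt d)/6$.

\emph{Proof of (i).} We have $\bPhi_S\T\bsy{Y}=\bsy{I}+\bPhi_S\T\bsy{E}$. Since $K$ is
fixed and $\sigma_k\to0$, the largest metric of a correct atom at iteration $0$ tends
to $1$ in probability.

Now consider the $N$ orthonormal incorrect atoms coming from $\bsy{I}_N$. The metric
of such an atom $\bphi_j$ is at least $\sum_k\langle\bphi_j,\bsy{e}_k\rangle=Lg_j$,
where $L^2=2/\log N$ and the $g_j$ are independent standard Gaussians. Put $u=3/(2L)$,
so that $u^2=\frac98\log N$. Integrating the density over $[u,u+1]$ gives
\begin{equation*}
\mathbb{P}[g_j>u]\ge\frac{e^{-(u+1)^2/2}}{\sqrt{2\pi}}=N^{-9/16-o(1)} .
\end{equation*}
The probability that none of these $N$ metrics exceeds $\frac32$ is thus at most
$\exp(-N^{7/16-o(1)})$, which tends to $0$. With probability tending to $1$, some
incorrect atom strictly beats all the correct ones.

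\emph{Proof of (ii).} Here $b=\sqrt{2/\pi}\,K\sigma_1\to0$, $\kappa=\frac14\log N$ and
$\mathcal{C}_s\le2^K$. Hence
\begin{equation*}
n\,\mathcal{C}_s\exp\big(-\kappa(\varepsilon-b)^2\big)
=N^{1-\varepsilon^2/4+o(1)}\longrightarrow0 .\qedhere
\end{equation*}
\end{proof}

Since $\varepsilon_0$ grows without bound with $d$, statement \eqref{eq:claim} stays
false if its factor $\frac12$ is replaced with any positive constant. The same
instances show that the corrected thresholds have the right order. The threshold of
Corollary~\ref{cor:explicit}(b) equals
\begin{equation*}
\frac{2+\sqrt d}{2\,(2+\sqrt{2d})}\ge\frac{1}{2\sqrt2}>\frac13 ,
\end{equation*}
so it cannot be multiplied by $6$ for any of these $d$. Likewise, $\theta=1$ in
Theorem~\ref{thm:main}(i), and replacing $\theta$ with $3\theta$ would give the false
bound $p_s\le N^{-1/8+o(1)}$.

\section{Future work}

Statement \eqref{eq:claim} holds for $K\le2$ and fails for $K=512$. We have not
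determined the smallest $K$ for which it fails. We also do not know whether the
prefactor $s+1$ of Theorem~\ref{thm:main}(i) can be combined with the threshold of
Theorem~\ref{thm:main}(ii).

\section{Conclusion}

The main theorem of \cite{source} is false in general, because its threshold can be too
large by a factor of order $\sqrt{|S|}$. It becomes true once $1-\delta_{|S|}$ is
replaced with $1/\|(\bPhi_S\T\bPhi_S)^{-1}\|_1$. Testing the residual against dual
vectors proves this corrected form in a few lines and lowers the prefactor from
$n\,\mathcal{C}_s$ to $(n-|S|)(s+1)$.

\end{document}
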